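# Sharp Regularity Thresholds for the Consistency of the Fermat Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how regular a density must be for power-weighted shortest paths through a sample to recover the density-weighted geodesic distance. Existing theorems require a continuous, positive density. For bounded densities on a $D$-dimensional manifold and edge power $d>1$, we show that continuity can be replaced by Sobolev regularity $W^{1,D-1}$, and that positivity can be replaced by Hölder regularity $C^{D/(d-1)}$. Both exponents are optimal. Below the first, the estimator may have no limit. Below the second, it may tend to infinity although the distance is finite.

## 1 Introduction

Distances that make travel cheap where data are abundant are a useful input for clustering and dimensionality reduction. Sapienza et al. (2018) estimate such a distance by shortest paths through the sample, charging each step a power of its length. They prove consistency for uniform samples and conjecture it for a general density $f$, with no regularity assumption stated.

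The conjecture is known when $f$ is continuous and positive. Building on Howard & Newman (1997), this was proved for intrinsic edge lengths by Hwang et al. (2016), for Euclidean edge lengths by Groisman et al. (2022), and uniformly on closed manifolds by Fernández et al. (2023). For smooth positive densities, García Trillos et al. (2024) obtain local rates and Gallo et al. (2026) treat path-dependent costs.

Less is known beyond this class. For measurable $f$, Groisman et al. (2022, Lemma 3.2) give non-matching bounds in terms of $\sup f$ and $\inf f$. Their Remark 2.6 suggests that zeros of $f$ could be allowed with additional work. In directed last-passage percolation, discontinuities along curves have been treated by Calder (2015) and Ciech & Georgiou (2018).

We find the exact Sobolev threshold for discontinuous densities and the exact Hölder threshold for densities with zeros. The conjecture holds at both critical exponents and fails below them. In particular, it is false for some continuous densities.

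## 2 Consistency of the $d$-distance estimator

Let $D\ge2$, $d>1$ and $\alpha=(d-1)/D$. Let $\mathcal M\subseteq\mathbb R^P$ be a smooth, connected, $D$-dimensional submanifold without boundary that is closed as a subset. Examples are compact manifolds and $\mathbb R^D$. Throughout, $f$ is a **bounded** probability density on $\mathcal M$ and $\nu$ is its law. The set $\mathbb X_N$ consists of the first $N$ terms of an i.i.d. sequence with law $\nu$.

The elements of a locally finite set $\mathbb X$ are called particles. A path $(x_1,\dots,x_k)$ of particles has cost $\sum_i|x_{i+1}-x_i|^d$. The $d$-distance $\mathcal D_{\mathbb X}(p,q)$ is the infimum of the costs of paths from the particle nearest to $p$ to the particle nearest to $q$, with ties broken by a fixed rule. It is a pseudometric. Put
$$T_N(p,q)=N^\alpha\,\mathcal D_{\mathbb X_N}(p,q).$$

The sample does not see changes of $f$ on null sets, so line integrals require a canonical representative. Let $B(x,r)=\{y\in\mathcal M:|y-x|<r\}$. For bounded $g\ge0$, set $g^*(x)=\lambda$ if $r^{-D}\int_{B(x,r)}|g-\lambda|\to0$ as $r\to0$, and set $g^*(x)=0$ if there is no such $\lambda$. Then $g^*=g$ almost everywhere and at all continuity points. Define
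$$\mathcal F_g(p,q)=\inf_\Gamma\int_\Gamma (g^*)^{-\alpha},$$
where $\Gamma\subset\mathcal M$ ranges over rectifiable curves from $p$ to $q$, and $0^{-\alpha}=\infty$. With $\mu=\mu(d,D)$ the constant of Proposition A.1, the conjecture reads
$$\lim_{N\to\infty}T_N(p,q)=\mu\,\mathcal F_f(p,q).\tag{1}$$

**Theorem 1 (discontinuous densities).** *Let $f$ be locally bounded away from zero. Assume that either*

*(a) $f\in W^{\sigma,m}_{\rm loc}(\mathcal M)$ for some $0<\sigma\le1$ and $1\le m<\infty$ with $\sigma m\ge D-1$; or*

*(b) the discontinuity set of $f$ meets every rectifiable curve in a set of zero length.*

*Then, almost surely, (1) holds uniformly on compact subsets of $\mathcal M\times\mathcal M$.*

Sobolev embedding gives continuity only for $\sigma m>D$. A density in $W^{1,D-1}$ may be discontinuous on a set of positive volume, whichever representative is chosen.

We write $C^s_{\rm loc}$ for the functions whose derivatives of order $k=\lceil s\rceil-1$ are locally Hölder with exponent $s-k\in(0,1]$.

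**Theorem 2 (densities with zeros).** *Let $f\in C^{1/\alpha}_{\rm loc}(\mathcal M)$. For all $p,q\in\operatorname{supp}\nu$, (1) holds almost surely in $[0,\infty]$.*

Nothing is assumed about the zero set. Optimal curves may cross it, and it may contain $p$ and $q$. Thus every bounded smooth density satisfies the conjecture, and so does every Lipschitz density that is bounded when $d\ge D+1$.

### 2.1 Method

Earlier proofs compare the sample with homogeneous processes on neighborhoods where $f$ is uniformly close to a positive constant. We work instead at a fixed multiple of the spacing $N^{-1/D}$, where closeness in mean is enough.

The upper bound (Section B) follows a curve through Lebesgue points of $f$. A packing functional with summable variances controls the holes that the sample leaves along the curve. The lower bound (Section C) uses the fact that a density in $W^{1,D-1}$ oscillates appreciably on only $o(1/r)$ disjoint balls of radius $r$. These are too few to form a shortcut.

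Several tools are borrowed. Block arguments are standard in first-passage percolation, Grimmett & Kesten (1984). Averaging over pencils of curves is also standard, Semmes (1996). The function $\underline f$ of Section B is a version of the minimal function of Cruz-Uribe & Neugebauer (1995). Length distances that ignore null sets go back to De Cecco & Palmieri (1991).

## 3 Sharpness of the thresholds

**Theorem 3.** *Let $\mathcal M=\mathbb R^D$, with any $D\ge2$ and $d>1$.*

*(a) There is a bounded density $f$, locally bounded away from zero and smooth outside one line segment, that belongs to $W^{\sigma,m}_{\rm loc}$ whenever $0<\sigma\le1\le m$ and $\sigma m<D-1$, and there are points $p,q$ such that*
$$\liminf_N T_N(p,q)<\limsup_N T_N(p,q)\qquad\text{almost surely.}$$

*(b) There is a compactly supported density $f$ that belongs to $C^s$ for every $s<1/\alpha$, and there are points $p,q$ with $f(p),f(q)>0$, such that $\mathcal F_f(p,q)<\infty$ but $T_N(p,q)\to\infty$ almost surely.*

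The first example uses thin tubes as shortcuts, a familiar device for deterministic conformal metrics, Allen & Sormani (2020). Our tubes carry fine transverse stripes. A tube is fast while the sample sees only its average density, and becomes slower once the stripes are resolved. Since there is no limit, no change to the right-hand side of (1) can repair the conjecture. In the second example, two clusters are joined by a cusp that is too thin to be sampled adequately.

## 4 Conclusions

For bounded densities, consistency holds throughout the Sobolev class of Theorem 1 exactly when $\sigma m\ge D-1$. It holds throughout $C^s$, with zeros allowed, exactly when $s\ge D/(d-1)$. The first threshold does not involve $d$, while the second decreases as $d$ grows.

Sharpness refers to these classes: we do not characterize the individual densities that satisfy (1). Rates of convergence and unbounded densities are not addressed.

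### References

- B. Allen, C. Sormani (2020). Relating notions of convergence in geometric analysis. *Nonlinear Anal.*
- J. Calder (2015). Directed last passage percolation with discontinuous weights. *J. Stat. Phys.*
- F. Ciech, N. Georgiou (2018). Last passage percolation in an exponential environment with discontinuous rates. arXiv:1808.00917.
- D. Cruz-Uribe, C. J. Neugebauer (1995). The structure of the reverse Hölder classes. *Trans. Amer. Math. Soc.*
- G. De Cecco, G. Palmieri (1991). Integral distance on a Lipschitz Riemannian manifold. *Math. Z.*
- X. Fernández, E. Borghini, G. Mindlin, P. Groisman (2023). Intrinsic persistent homology via density-based metric learning. *JMLR.*
- S. Gallo, M. Jonckheere, A. H. Wences (2026). Fermat costs and path-dependent first-passage percolation. arXiv:2611.28268.
- N. García Trillos, A. Little, D. McKenzie, J. M. Murphy (2024). Fermat distances: metric approximation, spectral convergence, and clustering algorithms. *JMLR.*
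- G. Grimmett, H. Kesten (1984). First-passage percolation, network flows and electrical resistances. *Z. Wahrsch. Verw. Gebiete.*
- P. Groisman, M. Jonckheere, F. Sapienza (2022). Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli.* Numbering as in arXiv:1810.09398.
- C. D. Howard, C. M. Newman (1997). Euclidean models of first-passage percolation. *Probab. Theory Related Fields.*
- S. J. Hwang, S. B. Damelin, A. O. Hero (2016). Shortest path through random points. *Ann. Appl. Probab.*
- G. Last, M. Penrose (2017). *Lectures on the Poisson Process.* Cambridge.
- P. Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge.
- F. Sapienza, P. Groisman, M. Jonckheere (2018). Weighted geodesic distance following Fermat's principle. *ICLR Workshop.*
- S. Semmes (1996). Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities. *Selecta Math.*

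# Supplementary Material

## A Poisson point processes

### A.1 Preliminaries

The only result on Euclidean first-passage percolation that we need is the shape theorem.

**Proposition A.1** (Howard & Newman (1997), Theorem 1). *For a Poisson process $\mathbb X$ of intensity one in $\mathbb R^D$, there is a constant $\mu\in(0,\infty)$ such that almost surely $\mathcal D_{\mathbb X}(0,q)/|q|\to\mu$ as $|q|\to\infty$, uniformly in the direction of $q$.*

Constants $c,C>0$ may change from line to line. They never depend on the sample size or on the spatial scale. Let $U_r\subset\mathbb R^D$ be the open ball of radius $r$ about the origin.

For $z\in\mathcal M$, let $\pi_z$ be the orthogonal projection onto the tangent plane at $z$, identified with $\mathbb R^D$ so that $\pi_z(z)=0$. As $r\to0$, uniformly for $z$ in a compact set, $\pi_z$ maps $B(z,r)$ diffeomorphically onto a convex set between $U_{(1-o(1))r}$ and $U_r$. It distorts distances and volumes by factors $1+o(1)$, and its inverse has uniformly bounded derivatives of each order.

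Let $Z$ be a rate-one Poisson counting process independent of the sample, and put $\Pi_n=\mathbb X_{Z(n)}$ for real $n>0$. This is a Poisson process of intensity $nf$. For every $b>1$, almost surely,
$$\Pi_{N/b}\subseteq\mathbb X_N\subseteq\Pi_{bN}\quad\text{for all large }N.\tag{2}$$

We use four elementary facts.

- **(F1)** Poisson processes of intensities $g_1,g_2$ can be coupled to coincide with probability at least $1-\int|g_1-g_2|$.
- **(F2)** If $\mathbb X\subseteq\mathbb Y$ and $\delta=\operatorname{dist}(\cdot,\mathbb X)$, then $\mathcal D_{\mathbb Y}(p,q)\le\mathcal D_{\mathbb X}(p,q)+(2\delta(p))^d+(2\delta(q))^d$.
- **(F3)** A set of Euclidean diameter at most $s$ on which $\operatorname{dist}(\cdot,\mathbb X)\le s'$ has $\mathcal D_{\mathbb X}$-diameter at most $(s+2s')^d$. A single edge gives this bound.
- **(F4)** If finitely many sets have a connected intersection graph, then in any pseudometric the diameter of their union is at most the sum of their diameters. To see this, follow a simple path in the graph. In particular, this applies to a finite cover of a curve by closed subsets.

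### A.2 The sample at the microscopic scale

Given $n,r,\varepsilon$, call a configuration $\Xi\subset B(z,15r)$ *$(z,\lambda)$-typical* if every point of $B(z,3r)$ is within $\varepsilon r$ of $\Xi$, and
$$\big|(n\lambda)^\alpha\mathcal D_\Xi(x,y)-\mu|x-y|\big|\le\varepsilon r\qquad\text{for all }x,y\in\Xi\cap B(z,3r).$$

**Lemma A.1.** *Let $K\subset\mathcal M$ be compact and $a,\varepsilon\in(0,1)$. For every sufficiently large fixed $R$, the following holds for all large $n$, with $r=Rn^{-1/D}$. If $z\in K$, $\lambda\in[a,1/a]$, and $g\ge0$ satisfies $n\int_{B(z,15r)}|g-\lambda|\le\varepsilon$, then a Poisson process of intensity $ng$ on $B(z,15r)$ is $(z,\lambda)$-typical with probability at least $1-2\varepsilon$.*

*Proof.* Let $\mathbb X$ be as in Proposition A.1. We first show that, in probability as $\rho\to\infty$,
$$\sup_{x,y\in U_{5\rho}}\big|\mathcal D_{\mathbb X}(x,y)-\mu|x-y|\big|=o(\rho),\qquad \sup_{x\in U_{5\rho}}\operatorname{dist}(x,\mathbb X)=o(\rho).\tag{3}$$
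Take a $\tau\rho$-net of $U_{5\rho}$ whose size does not depend on $\rho$. By stationarity and Proposition A.1, both estimates hold when $x$ is restricted to the net. The triangle inequality extends them to all $x$, with an additional error $C\tau\rho+o(\rho)$. Since $\tau$ is arbitrary, (3) follows.

For large $\rho$, a path starting in $U_\rho$ with cost at most $5\mu\rho/2$ has all edges shorter than $\rho$. If it leaves $U_{4\rho}$, its first particle outside lies in $U_{5\rho}$, so by (3) it costs at least $3\mu\rho-o(\rho)$. Hence, with probability tending to one, $d$-distances between particles of $U_\rho$ do not change when $\mathbb X$ is restricted to any set containing $U_{4\rho}$.

Now replace $g$ by $\lambda$, which by (F1) changes probabilities by at most $\varepsilon$. Apply $\pi_z$ and dilate by $(n\lambda)^{1/D}$. For fixed $R$ the expected number of particles is bounded. So by (F1) the image agrees, with probability $1-o(1)$ as $n\to\infty$, with the restriction of $\mathbb X$ to a set containing $U_{4\rho}$, where $\rho=3R\lambda^{1/D}\ge3Ra^{1/D}$. The projection changes costs by a factor $1+o(1)$. The lemma follows from (3) by taking first $R$ and then $n$ large. ∎

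### A.3 Equicontinuity

**Lemma A.2.** *If $f$ is locally bounded away from zero and $K$ is compact, then almost surely*
$$\lim_{\varepsilon\to0}\ \limsup_N\ \sup\{T_N(x,y):x,y\in K,\ |x-y|\le\varepsilon\}=0.$$

*Proof.* Cover $K$ by the interiors of finitely many bi-Lipschitz images of $[0,1]^D$. For small $\varepsilon$, it suffices to work in one of them. Divide it into $k^D$ cells, where $k=\lfloor N^{1/D}\rfloor$. The cells are occupied by $\Pi_{N/2}$ independently, each with probability at least $c$.

A *row* consists of $l=\lceil C\varepsilon k\rceil$ consecutive cells in a coordinate direction. Two points at distance at most $\varepsilon$ are linked by a chain of $D$ rows. The occupied cells split a row into at most $l+1$ runs of empty cells, of lengths $G_i-1\ge0$. The $G_i$ are dominated by i.i.d. geometric variables.

Suppose the row has an occupied cell and $\Pi_{N/2}\subseteq\mathbb X_N$. Using one particle from each occupied cell bounds the $\mathcal D_{\mathbb X_N}$-diameter of the row by $Ck^{-d}\sum_iG_i^d$.

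The centered sum of $l+1$ i.i.d. $d$-th powers of geometric variables has $2j$-th moment $O(l^j)$. Taking $j=3D$ gives $\mathbb P(\sum_i G_i^d>Cl)=O_\varepsilon(N^{-3})$, with $C$ independent of $\varepsilon$. A row is empty with probability at most $e^{-cl}$, and there are $O(N)$ rows. By Borel–Cantelli and (2), all rows eventually have $T_N$-diameter at most $CN^\alpha k^{-d}l\le C\varepsilon$. ∎

## B Upper bound along a curve

In this section $f$ is an arbitrary bounded density. Define
$$\underline f(x)=\inf_{0<r\le1}r^{-D}\nu(B(x,r)).$$

**Proposition B.1.** *Let $\Gamma$ be a rectifiable curve from $p$ to $q$ with $\int_\Gamma\underline f^{-\alpha}<\infty$. Then almost surely*
$$\limsup_N T_N(p,q)\le\mu\int_\Gamma(f^*)^{-\alpha}.$$

We may assume $p\neq q$. Passing to a simple arc inside $\Gamma$ increases neither integral. So we assume that $\Gamma$ has an injective arc-length parametrization $\gamma:[0,L]\to\mathcal M$.

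Fix a power of two $s_0\le\min(1,L)$. For each $s=2^{-j}s_0$, $j\ge0$, take a maximal subset $Y_s\subset\Gamma$ with mutual distances at least $s$. Let $\mathcal B$ be the family of all balls $B(y,s)$ with $y\in Y_s$, and write $s_B$ for the radius of $B$. For $A\ge1$, define
$$\Phi_n=\max_{\mathcal E}\ n^\alpha\sum_{B\in\mathcal E}s_B^d.$$
Here $\mathcal E\subset\mathcal B$ ranges over the families of pairwise disjoint balls that have radius at least $An^{-1/D}$ and contain no particle of $\Pi_n$. The next lemma shows that these holes are negligible.

**Lemma B.1.** *There are numbers $e(A)$, tending to $0$ as $A\to\infty$, such that for every $b>1$ we have $\limsup_k\Phi_{b^k}\le e(A)$ almost surely.*

*Proof of Lemma B.1.* Write $u(t)=\underline f(\gamma(t))$. For $B=B(y,s)\in\mathcal B$, let $J_B=\{t:|\gamma(t)-y|<s/2\}$. This set contains an interval of length $s/2$, and the sets $J_B$ belonging to one radius are disjoint. Moreover,
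$$\nu(B)\ge(s/2)^Du(t)\qquad\text{for }t\in J_B.\tag{4}$$
We also use that, for $\beta>0$ and $b>1$,
$$\sup_{v>0}\sum_{k\in\mathbb Z}(b^kv)^\beta e^{-b^kv}<\infty.\tag{5}$$

*Mean.* Bound $\Phi_n$ by the sum over all empty balls of radius at least $An^{-1/D}$. Using (4), and then (5) with half of the exponent,
$$\mathbb E\Phi_n\le2\int_0^L\sum_{s\ge An^{-1/D}}(ns^D)^\alpha e^{-2^{-D}ns^Du(t)}\,dt\le C\int_0^Lu^{-\alpha}e^{-2^{-D-1}A^Du}\,dt=:e(A).$$
Dominated convergence gives $e(A)\to0$.

*Variance.* Put $w_B=s_B^d\,\nu(B)^{-\alpha}$. Since $d-\alpha D=1$, (4) gives $w_B\le Cs_Bu(t)^{-\alpha}$ on $J_B$. The sets
$$S_B=\{(t,t')\in J_B^2:\ s_B/8\le|t-t'|<s_B/4\}$$
have area at least $s_B^2/32$. They are pairwise disjoint, including across different radii. Therefore
$$\sum_{B\in\mathcal B}w_B^2\le C\sum_B\iint_{S_B}u(t)^{-\alpha}u(t')^{-\alpha}\,dt\,dt'\le C\Big(\int_0^Lu^{-\alpha}\Big)^2<\infty.\tag{6}$$

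The Poincaré inequality, Last & Penrose (2017, Theorem 18.7), states that every square-integrable functional $F$ satisfies
$$\operatorname{Var}F(\Pi_n)\le n\int\mathbb E\big[(F(\Pi_n\cup\{x\})-F(\Pi_n))^2\big]\,\nu(dx).$$
Adding a particle cannot increase $\Phi_n$, and it destroys at most one ball of an optimal family. So the squared increment is at most $\sum_Bn^{2\alpha}s_B^{2d}\,\mathbf 1\{x\in B,\ B\cap\Pi_n=\emptyset\}$. This gives
$$\operatorname{Var}\Phi_n\le\sum_Bw_B^2\,(n\nu(B))^{2\alpha+1}e^{-n\nu(B)}.$$
By (5) and (6), $\sum_k\operatorname{Var}\Phi_{b^k}<\infty$. Hence $\Phi_{b^k}-\mathbb E\Phi_{b^k}\to0$ almost surely. ∎

*Proof of Proposition B.1.* Let $\lambda(t)=f^*(\gamma(t))$. We may assume $I=\int_0^L\lambda^{-\alpha}<\infty$. Fix $b>1$, $A\ge1$ and $\varepsilon\in(0,1)$. Choose $a\in(0,1)$ such that $f\le1/a$ and $|\{\lambda<a\}|\le\varepsilon$. Choose an integer $R$ as in Lemma A.1 for $K=\Gamma$. Let $n\to\infty$ along the powers of $b$, and put $r=Rn^{-1/D}$ and $\delta=\operatorname{dist}(\cdot,\Pi_n)$.

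We cover $\Gamma$ by three kinds of closed sets and add up their diameters in the pseudometric $n^\alpha\mathcal D_{\Pi_n}$.

*Good arcs.* Let $G_n$ be the set of $t$ such that
$$\lambda(t)\ge a,\qquad n\int_{B(\gamma(t),15r)}|f-\lambda(t)|\le\varepsilon,\qquad \mathcal H^1\big(\Gamma\cap B(\gamma(t),32r)\big)\le65r.$$
Since $n=R^Dr^{-D}$, the second condition eventually holds whenever $\lambda(t)>0$. The third eventually holds for almost every $t$, because a set of finite length has upper density at most one at almost all of its points, Mattila (1995, Theorem 6.2). Thus $|\{\lambda\ge a\}\setminus G_n|\to0$.

Cut $[0,L]$ into closed intervals $I_j$ of length $r$, the last possibly shorter. Call an interval *admissible* if it has full length and meets $G_n$. In each admissible interval choose $t_j\in I_j\cap G_n$ with $\lambda(t_j)^{-\alpha}\le\varepsilon+\inf_{I_j\cap G_n}\lambda^{-\alpha}$. Since $\lambda(t_j)\ge a$, the inequality $\lambda(t_j)^{-\alpha}\le\varepsilon+\lambda(t)^{-\alpha}$ also holds wherever $\lambda(t)<a$. Consequently
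$$\sum_jr\lambda(t_j)^{-\alpha}\le I+\varepsilon L+o(1).$$

Call an admissible interval *good* if $\Pi_n\cap B(\gamma(t_j),15r)$ is $(\gamma(t_j),\lambda(t_j))$-typical. In that case every point of $\gamma(I_j)$ has its nearest particle within $\varepsilon r$, so the arc has diameter at most $(\mu(1+2\varepsilon)+\varepsilon)\,r\lambda(t_j)^{-\alpha}$. The good arcs contribute at most $(\mu+C\varepsilon)(I+\varepsilon L)+o(1)$.

Let $V$ be the number of admissible intervals that are not good. Lemma A.1 gives $\mathbb E[rV]\le2\varepsilon L$. By the third condition defining $G_n$, each ball $B(\gamma(t_j),15r)$ meets at most $65$ such balls. So $\operatorname{Var}(rV)\le65Lr$, which is summable along $n=b^k$. Adding the intervals that are not admissible, we get almost surely
$$r\cdot\#\{\text{intervals that are not good}\}\le(1+2L)\varepsilon+o(1).\tag{7}$$

*Holes.* Let $H=\{x\in\Gamma:\delta(x)\ge4An^{-1/D}\}$. Since $\underline f>0$ almost everywhere on $\Gamma$, this compact set lies in $\operatorname{supp}\nu$. Hence eventually $\delta\le s_0$ on $\Gamma$.

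For $x\in H$, choose a dyadic $s$ with $2s\le\delta(x)<4s$ and a point $y\in Y_s$ with $|x-y|<s$. Then $B(y,s)$ is empty, $s>An^{-1/D}$, and $\delta(y)<5s$. From these finitely many balls, select a disjoint subfamily greedily by decreasing radius. The closed balls with the selected centers and three times the radii cover $H$. By (F3), each has diameter at most $n^\alpha(22s)^d$, so together they contribute at most $22^d\Phi_n$. The same construction, with a single ball, shows that
$$n^\alpha\delta(x)^d\le4^d\Phi_n+(4A)^dn^{-1/D}\qquad\text{for all }x\in\Gamma.$$

*Remaining arcs.* Cut each arc that is not good into $R$ closed pieces of length at most $n^{-1/D}$, and discard the pieces contained in $H$. On each remaining piece $\delta\le(4A+1)n^{-1/D}$, so by (F3) its diameter is at most $(8A+3)^dn^{-1/D}$. By (7), these pieces contribute at most $(8A+3)^d(1+2L)\varepsilon+o(1)$.

*Conclusion.* By (F4) and Lemma B.1, almost surely
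$$\limsup_{n=b^k}\ n^\alpha\big[\mathcal D_{\Pi_n}(p,q)+(2\delta(p))^d+(2\delta(q))^d\big]\le(\mu+C\varepsilon)(I+\varepsilon L)+(8A+3)^d(1+2L)\varepsilon+Ce(A),\tag{8}$$
where $C$ depends only on $d$ and $D$. Letting $\varepsilon\to0$ and then $A\to\infty$ bounds the left side by $\mu I$. Given $N$, choose $n=b^k\in(N/b^2,N/b]$. By (2) and (F2), $\limsup_NT_N(p,q)\le b^{2\alpha}\mu I$. Finally let $b\downarrow1$. ∎

The path constructed above stays close to $\Gamma$. We record this for use in Section E.

**Corollary B.1.** *Let $\theta>0$, let $\Gamma\subset\mathbb R^D$ be a unit segment, and consider a Poisson process of constant intensity $n=2^{kD}$. With probability tending to one as $k\to\infty$, there is a path of cost at most $(\mu+\theta)n^{-\alpha}$ that stays within $k^22^{-k}$ of $\Gamma$ and whose ends are within $k^22^{-k}$ of the respective ends of $\Gamma$.*

*Proof.* Let $f$ be the indicator of an open box of unit volume containing $\Gamma$, and let $b=2^D$. Fix $A$ and $\varepsilon$ so that the right side of (8) is less than $\mu+\theta$. The path given by (F4) uses only particles nearest to points of $\Gamma$ and particles within $15R2^{-k}$ of $\Gamma$. A union bound over $O(2^k)$ balls gives $\mathbb P(\max_\Gamma\delta>k^22^{-k})\le C2^ke^{-ck^{2D}}\to0$. ∎

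## C Lower bound

Let $g_{z,r}$ be the mean of $g$ on $B(z,r)$, and put $\operatorname{osc}(g;z,r)=r^{-D}\int_{B(z,r)}|g-g_{z,r}|$. Consider the following condition, which every continuous function satisfies.

**(V)** For every compact $K$ and every $\eta>0$, the largest number of disjoint balls $B(z,r)$ with $z\in K$ and $\operatorname{osc}(g;z,r)>\eta$ is $o(1/r)$ as $r\to0$.

**Proposition C.1.** *Let $g\ge f$ be bounded and locally bounded away from zero, and suppose that $g$ satisfies (V). Then almost surely $\liminf_NT_N(p,q)\ge\mu\mathcal F_g(p,q)$ for all $p,q\in\operatorname{supp}\nu$.*

We first need a deterministic estimate.

**Lemma C.1.** *Let $g$ be bounded and locally bounded away from zero, and let $K$ be compact.*

*(i) There is $\Lambda\ge1$ such that $\mathcal F_g(x,y)\le\Lambda|x-y|$ for $x,y\in K$.*

*(ii) For every $\theta>0$ there is $\eta>0$ such that the following holds for small $r$. If $z\in K$ and $\operatorname{osc}(g;z,15r)\le\eta$, then*
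$$\mathcal F_g(x,y)\le(1+\theta)\,g_{z,15r}^{-\alpha}\,|x-y|\qquad\text{for all }x,y\in B(z,3r)\text{ with }|x-y|\ge r.$$

*Proof of Lemma C.1.* Let $x,y\in\mathbb R^D$, $\ell=|x-y|>0$ and $\tau\in(0,1)$. Choose $w$ uniformly in the ball of radius $\tau\ell$ about $(x+y)/2$. The curve $\Gamma_w=[x,w]\cup[w,y]$ has length at most $(1+2\tau)\ell$. The directions of $w-x$ and $w-y$ have densities at most $C_\tau$ on the sphere. In polar coordinates, for every Borel set $E$,
$$\mathbb E\int_{\Gamma_w}\mathbf 1_E\le C_\tau\int_E\big(|v-x|^{1-D}+|v-y|^{1-D}\big)\,dv\le C_\tau|E|^{1/D}.\tag{9}$$
Lift these curves to $\mathcal M$ by $\pi_z^{-1}$. By (9), almost every lifted curve spends zero length in the null set $\{g^*\neq g\}$.

Taking $z=x$ proves (i) for nearby points. Since $\mathcal M$ is connected, $\mathcal F_g$ is then finite and continuous, and (i) follows by compactness.

For (ii), put $\lambda=g_{z,15r}$. The lifted curves lie in $B(z,15r)$. By Markov's inequality, the part of this ball where $g<(1-\tau)\lambda$ has volume at most $C\eta r^D/\tau$. Averaging over $w$ and using (9),
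$$\mathcal F_g(x,y)\le(1+o(1))(1+2\tau)(1-\tau)^{-\alpha}\lambda^{-\alpha}|x-y|+C_\tau\eta^{1/D}r.$$
Since $\lambda\le\sup g$ and $r\le|x-y|$, it suffices to take $\tau$ small and then $\eta$ small. ∎

*Proof of Proposition C.1.* Fix a compact set $K$ and $\theta\in(0,1)$. Let $\Xi$ be a Poisson process of intensity $ng$. We claim that for large $n$, outside an event of probability at most $e^{-cn^{1/D}}$, every path in $\Xi\cap K$ satisfies
$$\mu\mathcal F_g(x,y)\le(1+\theta)^2W+\theta(1+W),\tag{10}$$
where $x,y$ are its ends and $W$ is $n^\alpha$ times its cost.

Take $a\in(0,1)$ with $a\le g\le1/a$ near $K$. We choose constants in the following order:

1. a small $\kappa>0$, specified below;
2. $\varepsilon\le\min(1/4,\mu\theta/2)$, small in terms of $\kappa$;
3. $R$ as in Lemma A.1, with $R^{d-1}\ge2\mu\Lambda$;
4. $\eta\le\varepsilon(15R)^{-D}$, as in Lemma C.1(ii).

Put $r=Rn^{-1/D}$.

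*Bad cubes.* Tile $\mathbb R^P$ by closed cubes of diameter $r$, and call two cubes adjacent if they intersect. For each cube $Q$ meeting $K$, fix $z_Q\in Q\cap K$ and set $\lambda_Q=g_{z_Q,15r}$. Call such a cube *rough* if $\operatorname{osc}(g;z_Q,15r)>\eta$. Call it *faulty* if it is not rough and $\Xi\cap B(z_Q,15r)$ is not $(z_Q,\lambda_Q)$-typical. A cube is *bad* if it is rough or faulty.

Color the cubes with $\chi=\chi(P)$ colors so that the balls $B(z_Q,15r)$ of one color are disjoint. By (V), there are $o(1/r)$ rough cubes. Cubes of one color are faulty independently, each with probability at most $2\varepsilon$ by Lemma A.1. Hence a given family of $k$ cubes contains at least $\kappa k$ faulty ones with probability at most $2^k(2\varepsilon)^{\kappa k/\chi}$.

A given cube belongs to at most $C_P^k$ connected families of size $k$. Choose $\varepsilon$ so that $2C_P(2\varepsilon)^{\kappa/\chi}\le e^{-1}$. Then, outside an event of probability at most $Cr^{-P}e^{-1/r}$, every connected family of $k\ge1/r$ cubes meeting $K$ has at most $\kappa k$ faulty cubes. Smaller families can be enlarged to size $\lceil1/r\rceil$. So for large $n$, every finite connected family $\mathcal A$ meeting $K$ satisfies
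$$\#\{\text{bad cubes in }\mathcal A\}\le\kappa(|\mathcal A|+3/r).\tag{11}$$

*Cutting a path.* Set $y_0=x$, and let $y_{j+1}$ be the first particle of the path after $y_j$ at distance at least $r$ from $y_j$. The procedure stops at some $y_J$ with $|y-y_J|<r$. Let $\Delta_j=|y_{j+1}-y_j|$, let $W_j$ be $n^\alpha$ times the cost of the piece from $y_j$ to $y_{j+1}$, and let $Q_j$ be a cube containing $y_j$.

If $\Delta_j\ge2r$, the last edge of the piece has length at least $\Delta_j/2\ge r$. Hence
$$W_j\ge R^{d-1}\Delta_j/2\ge\mu\Lambda\Delta_j.$$
If $\Delta_j<2r$, the piece lies in $B(z_{Q_j},3r)$. If in addition $Q_j$ is not bad, typicality gives
$$W_j\ge(\mu-\varepsilon)\lambda_{Q_j}^{-\alpha}\Delta_j.$$
Call the piece *regular* in either of these two cases. By Lemma C.1, every regular piece satisfies
$$\mu\mathcal F_g(y_j,y_{j+1})\le(1+\theta)^2W_j,\qquad W_j\ge\tfrac12\mu a^\alpha\Delta_j.\tag{12}$$

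*Counting.* Let $\mathcal A$ be the connected family of cubes meeting the polygon $y_0y_1\cdots y_J$, and let $V$ be the number of bad cubes in it. By (12), the sides coming from regular pieces have total length at most $CW$. Every other side lies within $3r$ of $z_Q$ for some bad $Q\in\mathcal A$. Thus $|\mathcal A|\le C(1+W/r+V)$, with $C$ independent of $\kappa,\varepsilon,R,\eta$. For small $\kappa$, (11) now gives $rV\le C\kappa(1+W)$.

Apply (F4) to $\mathcal F_g$ and the following sets: the pairs $\{y_j,y_{j+1}\}$ of the regular pieces, the pair $\{y_J,y\}$, and the sets $K\cap B(z_{Q_j},3r)$ of the other pieces, each cube being counted once. We obtain
$$\mu\mathcal F_g(x,y)\le(1+\theta)^2W+\mu\Lambda r+6\mu\Lambda rV.$$
For small $\kappa$ and large $n$, this proves (10).

*The i.i.d. sample.* Take $n=bN$ with $b>1$, and construct $\Xi\supseteq\Pi_n$ by adding an independent Poisson process. Apply (2) and Borel–Cantelli for countably many choices of $K,\theta,b$. Almost surely, for every compact $K$, every $\theta>0$ and all large $N$, every path in $\mathbb X_N\cap K$ satisfies
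$$\mu\mathcal F_g(x,y)\le(1+\theta)N^\alpha\,\mathrm{cost}+\theta.\tag{13}$$

Let $p,q\in\operatorname{supp}\nu$, and consider any subsequence along which $T_N(p,q)$ is bounded. The optimal paths have ends converging to $p$ and $q$, and their edges are eventually shorter than one. If such a path leaves $B(p,\rho)$, its part up to the first particle outside lies in $B(p,\rho+1)$. Since $\mathcal F_g(x,y)\ge(\sup g)^{-\alpha}|x-y|$, (13) eventually excludes this for a large fixed $\rho$. So (13) applies to the whole path. Continuity of $\mathcal F_g$ finishes the proof. ∎

**Corollary C.1.** *Let $h\ge f$ be bounded and upper semicontinuous. Then almost surely $\liminf_NT_N(p,q)\ge\mu\inf_\Gamma\int_\Gamma h^{-\alpha}$ for all $p,q\in\operatorname{supp}\nu$.*

*Proof.* The functions $g_k(x)=1/k+\sup_y(h(y)-k|x-y|)$ are bounded, continuous and positive, and they decrease to $h$. Proposition C.1 gives $\liminf_NT_N(p,q)\ge\mu\ell$, where $\ell=\lim_k\mathcal F_{g_k}(p,q)$.

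Suppose $\ell<\infty$. Curves that are optimal for $g_k$ up to $1/k$ have bounded length, so a subsequence converges uniformly to a rectifiable curve $\Gamma\subset\mathcal M$. Weighted length is lower semicontinuous, and $g_j^{-\alpha}\le g_k^{-\alpha}$ for $k\ge j$. Hence $\int_\Gamma g_j^{-\alpha}\le\ell$ for every $j$. Monotone convergence gives $\int_\Gamma h^{-\alpha}\le\ell$. ∎

For the uniform density on a convex body and interior points $p,q$, Proposition B.1 applied to the segment matches Corollary C.1. This recovers the limit of Sapienza et al. (2018), almost surely.

## D Proofs of the consistency theorems

*Proof of Theorem 1.* The function $\underline f$ is bounded away from zero on compact sets. So Proposition B.1 applies to every curve of a minimizing sequence, and gives the upper bound in (1) for each fixed pair.

In case (a), we verify (V) and apply Proposition C.1 with $g=f$. Let $B_1,\dots,B_k$ be disjoint balls of small radius $r$, centered in $K$, with oscillation greater than $\eta$. Note that $r^{\sigma m-D}\le r^{-1}$.

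If $\sigma<1$, Jensen's inequality gives
$$\eta^m\le Cr^{\sigma m-D}\iint_{B_i\times B_i}\frac{|f(x)-f(y)|^m}{|x-y|^{D+\sigma m}}\,dx\,dy.$$
The integrand is locally integrable by the definition of $W^{\sigma,m}_{\rm loc}$. Summing over $i$ bounds $kr\eta^m$ by a constant times its integral over the pairs near $K$ with $|x-y|<2r$. This tends to zero.

If $\sigma=1$, the Poincaré inequality on each $B_i$ gives $\eta^m\le Cr^{m-D}\int_{B_i}|\nabla f|^m$. Therefore
$$kr\eta^m\le C\int_{\bigcup_iB_i}|\nabla f|^m.$$
This first shows that $k=O(1/r)$, so $\bigcup_iB_i$ has volume $O(r^{D-1})$. By absolute continuity of the integral, the right side then tends to zero. Hence $k=o(1/r)$.

In case (b), apply Corollary C.1 to the upper semicontinuous envelope $h$ of $f$. At continuity points $h=f^*$, so $\int_\Gamma h^{-\alpha}=\int_\Gamma(f^*)^{-\alpha}$ for every rectifiable $\Gamma$.

In both cases (1) holds almost surely on a countable dense set of pairs. Lemmas A.2 and C.1(i), together with the triangle inequality, make the convergence locally uniform. ∎

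*Proof of Theorem 2.* The lower bound is Corollary C.1 with $h=f$. For the upper bound, let $\Gamma$ be a rectifiable curve of positive length with $\int_\Gamma f^{-\alpha}<\infty$. By Proposition B.1, it suffices to prove that $\underline f\ge cf$ on $\Gamma$.

Let $x\in\Gamma$, let $r$ be small, and put $M=\sup_{B(x,r)}f$. On $U_r$, the function $f\circ\pi_x^{-1}$ differs by at most $Cr^{1/\alpha}$ from its Taylor polynomial $\mathcal P$ of degree $\lceil1/\alpha\rceil-1$, uniformly in $x$. Equivalence of norms on polynomials of this degree gives $\sup_{U_r}|\mathcal P|\le Cr^{-D}\int_{U_r}|\mathcal P|$. Since $f\ge0$, it follows that
$$M\le Cr^{-D}\nu(B(x,2r))+Cr^{1/\alpha}.\tag{14}$$

Let $\omega(r)$ be the supremum of $\int f^{-\alpha}$ over subarcs of $\Gamma$ of length $r/2$. Then $\omega(r)\to0$. The ball $B(x,r)$ contains such a subarc, so $M^{-\alpha}r/2\le\omega(r)$. Equivalently,
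$$r^{1/\alpha}\le(2\omega(r))^{1/\alpha}M.$$
For $r$ below some $r_1$ independent of $x$, the last term of (14) is therefore at most $M/2$. Thus $f(x)\le M\le Cr^{-D}\nu(B(x,2r))$ for $r\le r_1$. Radii between $2r_1$ and $1$ follow by monotonicity, so $\underline f\ge cf$ on $\Gamma$. ∎

## E Behavior of the $d$-distance below the thresholds

Write points of $\mathbb R^D$ as $(t,y)\in\mathbb R\times\mathbb R^{D-1}$.

### E.1 Striped tubes

*Proof of Theorem 3(a).* Let $p=(0,0)$ and $q=(1,0)$. Take a smooth positive density $f_0\le c_0$ that equals $c_0$ on $[-3,3]^D$. Let $S(t)=\frac12\sin^2(\pi t)$, which has mean $1/4$. By strict convexity,
$$J:=\int_0^1(1+S)^{-\alpha}>(5/4)^{-\alpha}.$$
Fix $\beta>0$ such that $J':=J/(1+\beta)>(5/4)^{-\alpha}$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and is supported in $[-2,3]$. Choose a smooth $\varphi:\mathbb R^{D-1}\to[-1,1]$ that equals one for $|y|\le1$, is supported in $\{|y|<4\}$, and has integral zero. For a unit vector $e\in\mathbb R^{D-1}$, set
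$$y_k=e/k,\qquad w_k=k^22^{-k},\qquad \xi_k=k^{2D}2^k,$$
$$h_k(t,y)=c_0\,\psi(t)\,S(\xi_kt)\,\varphi\big((y-y_k)/w_k\big).$$
For $k\ge k_0$, with $k_0$ large, the balls $\{|y-y_k|\le5w_k\}$ are disjoint, avoid the origin, and lie in the unit ball.

For any set $\mathcal K$ of integers $k\ge k_0$, the function $f=f_0+\sum_{k\in\mathcal K}h_k$ is a density with $f_0/2\le f\le3f_0/2$. It is smooth outside $[-2,3]\times\{0\}$. The support of $h_k$ has volume $O(w_k^{D-1})$, and $|\nabla h_k|\le C\xi_k$. Interpolation between $L^m$ and $W^{1,m}$ gives
$$\|h_k\|_{W^{\sigma,m}}\le C\xi_k^\sigma w_k^{(D-1)/m}.$$
This is summable when $\sigma m<D-1$, so $f$ has the stated regularity.

*Step 1: if $\mathcal K$ is finite, then $\mathcal F_f(p,q)\ge c_0^{-\alpha}J'$.* Let $v$ be a periodic function with $v'=(1+S)^{-\alpha}-J$. Let $\zeta$ be smooth with values in $[0,1]$, equal to one for $|y|\le4$ and supported in $\{|y|<5\}$. Define
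$$u(t,y)=Jt+\sum_{k\in\mathcal K}\zeta\Big(\frac{y-y_k}{w_k}\Big)\frac{v(\xi_kt)}{\xi_k}.$$
Everywhere $0<\partial_tu\le1$. In the tube $\{|y-y_k|\le4w_k\}$, $k\in\mathcal K$, we have $\partial_tu=(1+S(\xi_kt))^{-\alpha}$ and $f\le c_0(1+S(\xi_kt))$. Outside the tubes, $f\le c_0$. Hence $|\partial_tu|\le(f/c_0)^{-\alpha}$ everywhere.

Also $|\nabla_yu|\le C\sup_{k\ge k_0}(w_k\xi_k)^{-1}\le\beta(2/3)^\alpha$ if $k_0$ is large. So $|\nabla u|\le(1+\beta)(f/c_0)^{-\alpha}$. Since $u(q)-u(p)=J$, integrating along any curve proves the claim.

*Step 2: for a suitable infinite $\mathcal K$, $\limsup_NT_N(p,q)\ge\mu c_0^{-\alpha}J'$ almost surely.* Suppose $k_1<\dots<k_i$ have been chosen. The density with these $i$ tubes is smooth. By Theorem 1 and Step 1, there is $N_i\ge i$ such that, under this density,
$$\mathbb P\big(T_{N_i}(p,q)<\mu c_0^{-\alpha}J'-1/i\big)\le2^{-i}.$$
Choose $k_{i+1}>k_i$ with $N_i\sum_{k\ge k_{i+1}}\|h_k\|_{L^1}\le2^{-i}$, and let $\mathcal K=\{k_1,k_2,\dots\}$. The later tubes change the law of $\mathbb X_{N_i}$ by at most $2^{-i}$ in total variation. Borel–Cantelli proves the claim.

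*Step 3: for infinite $\mathcal K$, $\liminf_NT_N(p,q)\le\mu\lambda^{-\alpha}$ almost surely, where $\lambda=5c_0/4$.* Fix $\theta>0$ and $b>1$. Let $k\to\infty$ in $\mathcal K$, and put $n=2^{kD}$ and $N=\lceil bn/\lambda\rceil$. By (2), eventually $\Pi_{n/\lambda}\subseteq\mathbb X_N$.

On the core $[-1,2]\times\{|y-y_k|\le w_k\}$, the process $\Pi_{n/\lambda}$ has intensity $\frac45n(1+S(\xi_kt))$. Consider the map
$$(t,y)\longmapsto\Big(\tfrac45\int_0^t(1+S(\xi_k\tau))\,d\tau,\ y\Big).$$
Its first coordinate is increasing in $t$ and fixes all multiples of $1/\xi_k$. So it is a bijection of the core that moves each point by at most $1/\xi_k$. The image process is Poisson with constant intensity $n$.

Apply Corollary B.1 to the segment $[0,1]\times\{y_k\}$. With probability tending to one, the image process contains a self-avoiding path in the core, with ends within $o(1)$ of $p$ and $q$ and cost at most $(\mu+\theta)n^{-\alpha}$. Also with probability tending to one, the core contains at most $Cnw_k^{D-1}=Ck^{2D-2}2^k$ particles.

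Pull the path back to $\Pi_{n/\lambda}$. Each edge grows by at most $2/\xi_k$. By Minkowski's inequality, the $d$-th root of the cost grows by at most
$$2\xi_k^{-1}(Ck^{2D-2}2^k)^{1/d}=o\big(2^{-k(d-1)/d}\big)=o(n^{-\alpha/d}).$$
By Lemma A.2, joining the ends to $p$ and $q$ adds $o(1)$ to $T_N$. Thus
$$\mathbb P\big(T_N(p,q)\le b^\alpha(\mu+2\theta)\lambda^{-\alpha}\big)\to1$$
along this sequence, and these events occur infinitely often almost surely. Letting $\theta\to0$ and $b\to1$ proves the claim.

Since $\lambda^{-\alpha}<c_0^{-\alpha}J'$, Steps 2 and 3 complete the proof. ∎

### E.2 A thin cusp

*Proof of Theorem 3(b).* Let $\psi\ge0$ be smooth, equal to one for $1/2\le|t|\le1$, and zero unless $1/4<|t|<2$. Let $\varphi\ge0$ be smooth and compactly supported in $\mathbb R^{D-1}$, with $\varphi(0)=1$. Put $a_j=(j^22^{-j})^{1/\alpha}$ and $\kappa=(3+2/\alpha)/(D-1)$, and define
$$f(t,y)=c_1\sum_{j\ge1}a_j\,\psi(2^jt)\,\varphi(2^jj^\kappa y),$$
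where $c_1$ normalizes the integral. The $j$-th term has $C^s$ norm at most $Ca_j(2^jj^\kappa)^s$. This is summable for every $s<1/\alpha$.

Let $p=(-\frac12,0)$ and $q=(\frac12,0)$. For $2^{-j-1}\le|t|\le2^{-j}$ we have $f(t,0)\ge c_1a_j$. So $f(p),f(q)>0$, and the straight segment gives
$$\mathcal F_f(p,q)\le C\sum_j2^{-j}a_j^{-\alpha}=C\sum_jj^{-2}<\infty.$$

Since $D+1/\alpha=d/\alpha$, the $j$-th term has mass $Cj^{-3}2^{-jd/\alpha}$. Only terms of index at least $j-1$ meet the slab $\{|t|<2^{-j}\}$, so the slab has mass at most $Cj^{-3}2^{-jd/\alpha}$. Let $N_j=\lceil j2^{jd/\alpha}\rceil$. Then $\mathbb X_{N_j}$ meets the slab with probability at most $Cj^{-2}$.

By Borel–Cantelli, almost surely, for all large $j$ and all $N_{j-1}<N\le N_j$, the slab contains no particle of $\mathbb X_N$. The particles nearest to $p$ and $q$ eventually lie on opposite sides of it. Every path between them then has an edge of length at least $2^{1-j}$, and
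$$T_N(p,q)\ge N_{j-1}^\alpha\,2^{-(j-1)d}\ge(j-1)^\alpha\longrightarrow\infty.\qquad∎$$
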